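\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\nukc}{NU$k$C\xspace}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Home}{\mathsf{Home}}
\newcommand{\Cargo}{\mathsf{Cargo}}
\newcommand{\lead}{\mathsf{lead}}

\title{Self-Coverage with Many Colors and Trading Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In colorful clustering, the points of a metric space carry weights in $\chi$ colors, and balls of radius $r$ must cover enough weight of each color. Inamdar and Varadarajan [SWAT 2022] used greedy clustering to ensure \emph{self-coverage}: once the weights have been moved a short distance, each ball needs to cover only its own center. We ask how far the weights have to move as $\chi$ grows. The best known bound is due to Anegg, Vargas Koch and Zenklusen [ESA 2022], who partition the weight into parts of diameter $O(2^\chi)\,r$ such that any $k$ balls are outweighed, in every color, by at most $k$ parts that they touch. We show that the right order is $\chi$, up to logarithmic factors. Diameter $O(\chi\log^2\chi)\,r$ can be achieved in deterministic polynomial time for any number of colors, and diameter $2(\chi-1)\,r$ is necessary even on the line. In doubling metrics, the logarithms disappear. More generally, if each ball may be exchanged for $\beta$ parts, the optimal diameter is $\chi^{1/\beta}r$, up to a factor of $O(\log^2\chi)$. The earlier constructions lose a constant factor for each color. Ours lets different regions of the space exchange weight of all colors at once, and balances the exchanges by top trading cycles.
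\end{abstract}

\section{Introduction}

In the $k$-center problem, we wish to cover a finite metric space $(X,d)$ with $k$ balls of the smallest possible radius $r$. Its \emph{robust} version asks only that a prescribed weight of points be covered. Charikar et al.~\cite{CKMN} gave a $3$-approximation for the robust version, which repeatedly finds the ball of largest uncovered weight and turns its threefold expansion into a cluster. The resulting partition does not depend on $k$ or on the coverage requirement, and yet any $k$ balls of radius $r$ are outweighed by at most $k$ clusters. Thus a problem about overlapping balls becomes a problem about disjoint sets.

In \emph{Colorful $k$-center}, introduced by Bandyapadhyay et al.~\cite{BIPV}, there are $\chi$ weight functions, called colors, each with its own requirement. For constant $\chi$, Jia et al.~\cite{JSS} gave a $3$-approximation and Anegg et al.~\cite{AAKZ} a $4$-approximation, both based on linear programming. Inamdar and Varadarajan~\cite{IV} found that the greedy partition has a colorful analogue. They run the greedy algorithm once for each of two colors, and move the weights to the cluster centers, after which the balls can be shrunk to radius $0$. They call this \emph{self-coverage}. It is a main step in their constant approximation for Non-Uniform $k$-Center (\nukc)~\cite{CGK} with four radii.\footnote{As reported in~\cite{BP}, Inamdar, Lochet and Panolan have since obtained a constant approximation for any fixed number of radii.}

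This paper is about the cost of self-coverage itself, which we formalize as follows. A \emph{colored space} consists of a finite metric space $(X,d)$, a radius $r>0$, and a finite set $P$ of \emph{items}. Each item has a location in $X$, a color in $[\chi]=\{1,\dots,\chi\}$, and a non-negative weight. A point with weight in several colors holds several items, which may be moved separately, as in~\cite{IV,AVZ}. Let $Q(z)$ be the set of items within distance $r$ of $z\in X$.

\begin{definition}[Dominating Partition]\label{def:dom}
Let $\beta\ge1$ be an integer. A partition of $P$ is \emph{$\beta$-dominating} if the following holds for every $Z\subseteq X$. Each $z\in Z$ can select at most $\beta$ parts that meet $Q(z)$, so that in every color, the union of the selected parts weighs at least as much as $\bigcup_{z\in Z}Q(z)$. The partition has \emph{dilation} $L$ if every part has diameter at most $Lr$.
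\end{definition}

The case $\beta=1$ is the \emph{$(L,r)$-partition} of Anegg, Vargas Koch and Zenklusen~\cite{AVZ}. They note that iterating the argument of~\cite{IV} loses a factor of $O(5^\chi)$, and they improve the dilation to $10(2^\chi-1)$, or $8\cdot2^\chi-10$ with more care. Since each selected part touches its ball, these partitions are compatible with any down-closed constraint on the centers. This led to the first constant approximations, for constant $\chi$, under knapsack and linear matroid constraints~\cite{AVZ}. Chekuri and Song~\cite{CS} later used such partitions for clustering with priorities. To our knowledge, no dilation subexponential in $\chi$ was known, even existentially, and lower bounds on the dilation have not been studied.

\paragraph{Our Results and Techniques.}
Our main result is that every colored space has a $\beta$-dominating partition with dilation
\[ O\big(\chi^{1/\beta}\log^2\chi\big), \]
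and that it can be found deterministically in time polynomial in the input size and in $\chi$. Conversely, some spaces require dilation $2(\lfloor\chi^{1/\beta}\rfloor-1)$. So the optimal dilation is nearly linear in $\chi$ with one part per ball, nearly $\sqrt\chi$ with two, and so on. For fixed $\beta$ and bounded doubling dimension, we remove the factor $\log^2\chi$. In particular, for $\beta=1$ the answer is $\Theta(\chi)$ in every Euclidean space of fixed dimension. We do not know whether this factor can be removed in general metrics.

It follows that self-coverage can be ensured in colorful \nukc, with any number of colors and radii, by adding $O(\chi\log^2\chi)$ times the smallest radius to the other radii. Our partition can also be substituted for Lemma~9 of~\cite{AVZ}. This lowers the loss in their general reduction, and hence the factor of their algorithm for linear matroids (Theorems~3 and~4 there), from $O(2^\chi)$ to $O(\chi\log^2\chi)$.\footnote{Our lower bound concerns reductions that do not look at the coverage requirements. It is consistent with the color-independent factors of~\cite{JSS,AAKZ}, and with the $7$-approximation for knapsack constraints in~\cite{AVZ}.}

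The exponential loss in~\cite{IV,AVZ} arises because each new color merges the clusters built for the earlier colors. One would prefer to remove a single region that outweighs, in all colors, every ball touching it. But there may be no such region of small diameter: think of a line on which the red weights grow rapidly to the right, and the blue weights to the left. We therefore cut the space into \emph{cells}, and let a cell \emph{import} weight from the interior of nearby cells to pay for the balls on its boundary. A charging argument, which extends that of Charikar et al.~\cite{CKMN}, shows that this is sound as long as the exporter keeps an equally heavy ball for itself.

Exports come from \emph{depots}, which are groups of disjoint balls that are heavy in one color. We find depots greedily, and the balls that have no suitable depot nearby turn out to be confined to a sparse region. Using an argument of Papasoglu~\cite{Pap} from coarse geometry, we cut this region into small pieces so that each such ball meets at most $\beta$ of them.

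The main difficulty is congestion. In a general metric, arbitrarily many cells may want the same depot, and merging them, color by color, brings back the exponential loss. We instead let the depots trade among themselves, by a version of Gale's top trading cycles algorithm~\cite{SS} with counters as in~\cite{AS}. A depot gives away at most one ball for each color that it asks for, and so at most $\chi$ in total. The cells are defined only after the trading: each piece of the space joins the first of its $\chi$ depots to have left the market.

\section{Definitions, Main Result, and Greedy Depots}

\subsection{Basic Definitions}

We assume that $\chi\ge2$, and scale the metric so that $r=1$. We write $B(z,\rho)=\{x\in X: d(x,z)\le\rho\}$, and set $d(z,\emptyset)=\infty$. Distances between items are those between their locations. For $A\subseteq P$, let $\omega(A)\in\mathbb R^\chi$ be the vector of its weights in the $\chi$ colors. Vectors are compared coordinatewise. Let $Q_c(z)$ be the set of items of color $c$ in $Q(z)$, and let $w_c(z)$ be their total weight.

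\begin{definition}[Shipping Plan]\label{def:plan}
A \emph{shipping plan} consists of a partition of $X$ into \emph{cells}, and a set of \emph{shipments}. A shipment has a color $c$, a \emph{source} $s\in X$, a \emph{guard} $g\in X$, and a recipient cell. Its \emph{cargo} is $Q_c(s)$. We require the following.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p1} The sources of distinct shipments are more than $4$ apart, and every source is at distance more than $4$ from every guard. Shipments may share a guard.
\item\label{p2} For each shipment, $B(s,3)\cup B(g,3)$ lies in a single cell, and $w_c(g)\ge w_c(s)$. This cell may be the recipient.
\item\label{p3} If $B(z,1)$ meets more than $\beta$ cells, then each of these cells receives, for every color $c$, a shipment of color $c$ whose source $s$ satisfies $w_c(s)\ge w_c(z)$.
\end{enumerate}
For a cell $D$, let $\Home(D)$ be the set of items that are located in $D$ and belong to no cargo. The \emph{part} $A(D)$ is the union of $\Home(D)$ and the cargos that $D$ receives.
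\end{definition}

The cargos are disjoint by~\ref{p1}, so the non-empty parts form a partition of $P$.

\subsection{Main Algorithm}\label{sec:main}

Let $M=\chi^2(\chi+1)$ and $\tau=\lfloor\log_2(\chi M)\rfloor+1=O(\log\chi)$. We may assume that $\beta\le2\tau$. Otherwise we use $2\tau$ in place of $\beta$, which is harmless because $\chi^{1/(2\tau)}\le2$. Set
\begin{equation}\label{eq:par}
q=\big\lfloor(2\tau\chi)^{1/\beta}\big\rfloor+1,\qquad \delta=64q\beta,\qquad R=68\tau\delta .
\end{equation}
Note that $\chi M<2^\tau$, $2\tau\chi<q^\beta$, and $\delta\ge128$.

First, in Section~\ref{sec:clusters}, we compute \emph{large} depots at scale $R$ and \emph{small} depots at scale $\delta$. We partition $X$ into \emph{clusters} of diameter at most $R$, and arrange the shipments from the small depots. Next, in Section~\ref{sec:trade}, we merge the clusters into cells and arrange the shipments from the large depots. This gives a shipping plan whose parts have diameter at most $35R$ (Theorem~\ref{thm:construct}). Finally, we output these parts, which form a $\beta$-dominating partition by Theorem~\ref{thm:plan} in Section~\ref{sec:plan}.

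By Bernoulli's inequality, $\beta(2\tau)^{1/\beta}\le\beta+2\tau\le4\tau$. Hence $q\beta\le8\tau\chi^{1/\beta}$, and $R=O(\tau^2\chi^{1/\beta})$. Together with the lower bound of Section~\ref{sec:lower}, this gives our main result.

\begin{theorem}\label{thm:main}
Given a colored space with $\chi\ge2$ colors and an integer $\beta\ge1$, a $\beta$-dominating partition with dilation $O(\chi^{1/\beta}\log^2\chi)$ can be computed deterministically, in time polynomial in the input size and $\chi$. For all $\chi$ and $\beta$, there is a colored space that has no such partition with dilation less than $2(\lfloor\chi^{1/\beta}\rfloor-1)$.
\end{theorem}

The construction uses two subroutines, each of them twice. We describe these first.

\subsection{Greedy Depots and Sparse Partitions}

Algorithm~\ref{alg:depots} takes a set $U\subseteq X$, a separation $a>0$, a size $\kappa\ge1$, and a scale $\rho>0$. For each color, it marks well-separated \emph{sites} in order of weight. When $\kappa$ sites of that color have accumulated in one place, they become a depot, and no further site of that color is marked nearby.

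\begin{algorithm}[ht]
\caption{\textsc{GreedyDepots}$(U,a,\kappa,\rho)$}\label{alg:depots}
\begin{algorithmic}[1]
\State $S\gets\emptyset$
\For{$c=1,\dots,\chi$}
  \State $T_c\gets\emptyset$, $H_c\gets\emptyset$ \Comment{the sites and the heads of color $c$}
  \For{$z\in U$ in non-increasing order of $w_c(z)$}
    \If{$d(z,S)>a$ \textbf{and} $d(z,H_c)>6\rho$}
      \State Add $z$ to $S$ and to $T_c$
      \If{$|T_c\cap B(z,\rho)|\ge\kappa$}
        \State Make $\kappa$ of these sites a \emph{depot} of color $c$ with \emph{head} $z$, and add $z$ to $H_c$
      \EndIf
    \EndIf
  \EndFor
\EndFor
\State \Return the set $S$ of sites, and the depots
\end{algorithmic}
\end{algorithm}

For a depot $G$ of color $c$, we write $h(G)$ for its head, and call $\lambda(G)=w_c(h(G))$ its \emph{level}. We say that $G$ \emph{serves} a point $z$ if $d(z,h(G))\le6\rho$ and $w_c(z)\le\lambda(G)$.

\begin{observation}\label{obs:depots}
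The output of Algorithm~\ref{alg:depots} has the following properties.
\begin{enumerate}
\item Distinct sites are more than $a$ apart. Distinct heads of the same color are more than $6\rho$ apart.
\item The depots are pairwise disjoint. Each site $s$ of a depot $G$ of color $c$ satisfies $d(s,h(G))\le\rho$ and $w_c(s)\ge\lambda(G)$.
\item Every set of diameter at most $\rho$ contains at most $\chi\kappa$ sites.
\item Every $z\in U$ with $d(z,S)>a$ is served by a depot of each color.
\end{enumerate}
\end{observation}
\begin{proof}
The first property is enforced by the algorithm. For the second, note that the sets $T_c$ are disjoint, that depots of the same color lie in disjoint balls, and that no site of a depot is scanned after its head. For the third, consider the $\kappa$-th site of $T_c$ to be marked in the given set. It becomes a head, so no later site of $T_c$ lies in that set. For the fourth, $z$ was rejected in round $c$ although $d(z,S)>a$. Hence it lies within $6\rho$ of a head of color $c$ that was scanned before it.
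\end{proof}

The second subroutine turns a bound on volume into a sparse partition. It is a finite version of an argument of Papasoglu~\cite{Pap}, and we prove it in Appendix~\ref{sec:sparse}.

\begin{lemma}\label{lem:sparse}
Let $S\subseteq X$ and $\Delta>0$, and let $p\ge1$ and $b\ge2$ be integers. Suppose that every subset of $S$ of diameter at most $2pb\Delta$ has fewer than $b^p$ points. Then, in time polynomial in $|S|$, $p$ and $b$, we can partition $S$ into classes of diameter at most $2pb\Delta$, such that every set of diameter at most $\Delta$ meets at most $p$ classes.
\end{lemma}

\section{From Shipping Plans to Dominating Partitions}\label{sec:plan}

Fix a shipping plan and a set $Z\subseteq X$. We show how the points of $Z$ select their parts.

Call $z\in Z$ a \emph{carrier} if $Q(z)$ meets a cargo. The source $s$ of that cargo is then within distance $2$ of $z$. So by~\ref{p1} the cargo is unique, and we denote it by $\Cargo(z)$. By~\ref{p2}, the ball $B(z,1)\subseteq B(s,3)$ lies in a single cell $D_z$, and therefore
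\begin{equation}\label{eq:carrier}
Q(z)\setminus\Cargo(z)\subseteq\Home(D_z).
\end{equation}
A point $z\in Z$ that is not a carrier is \emph{narrow} if $B(z,1)$ meets at most $\beta$ cells, and \emph{wide} otherwise. The selection has four steps.
\begin{enumerate}
\item Every narrow point $z$ selects all the parts that meet $Q(z)$.
\item For each cell $D$ such that $A(D)$ is still unselected and $\Home(D)$ meets $Q(z)$ for some carrier $z$, one such carrier selects $A(D)$. Let $Z_2$ be the set of carriers used in this step.
\item For each part that is still unselected and contains $\Cargo(z)$ for some carrier $z\notin Z_2$, one such carrier selects it.
\item We go through the wide points $z$ one at a time. If $Q(z)$ meets a part that is still unselected, then $z$ selects one such part. Let $Z_4$ be the set of wide points that select a part.
\end{enumerate}
For a narrow point $z$, the set $Q(z)$ meets no cargo, so it meets at most $\beta$ parts. A carrier $z$ can select only $A(D_z)$ in Step~2, and only the part containing $\Cargo(z)$ in Step~3, and it is not used in both steps. Thus every $z\in Z$ selects at most $\beta$ parts, all of which meet $Q(z)$.

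Let $W$ be the union of the selected parts, and define
\[
Y=\bigcup_{z\in Z\setminus(Z_2\cup Z_4)}Q(z)\ \cup\ \bigcup_{z\in Z_2}\big(Q(z)\setminus\Cargo(z)\big).
\]
Let $F(z)=\Cargo(z)$ for $z\in Z_2$, and $F(z)=Q(z)$ for $z\in Z_4$. Every item of $\bigcup_{z\in Z}Q(z)$ lies in $Y$ or in one of the sets $F(z)$. The next lemma says that we keep $Y$, and that we are compensated for each $F(z)$.

\begin{lemma}\label{lem:charge}
(a) $Y\subseteq W$. (b) For each $z\in Z_2\cup Z_4$, the part selected by $z$ contains a set $E(z)$ that is disjoint from $Y$ and satisfies $\omega(E(z))\ge\omega(F(z))$.
\end{lemma}
\begin{proof}
We start with (a). If $z$ is narrow, or is wide and not in $Z_4$, then $Q(z)\subseteq W$ by Step~1 or Step~4. If $z$ is a carrier, then $Q(z)\setminus\Cargo(z)\subseteq W$ by~\eqref{eq:carrier} and Step~2. If moreover $z\notin Z_2$, then $\Cargo(z)\subseteq W$ by Step~3.

For (b), first let $z\in Z_2$. Let $c$, $s$ and $g$ be the color, source and guard of the shipment of $\Cargo(z)$, and put $E(z)=Q_c(g)$. By~\ref{p2}, we have $\omega(E(z))\ge\omega(F(z))$ and $B(g,3)\subseteq D_z$. By~\ref{p1}, $E(z)$ meets no cargo, so $E(z)\subseteq\Home(D_z)$. Suppose that $Q(z')$ meets $E(z)$ for some $z'\in Z$. Then $d(z',g)\le2$. Hence $z'$ is at distance more than $2$ from every source, and $B(z',1)\subseteq D_z$. So $z'$ is narrow and selected $A(D_z)$ in Step~1, which contradicts $z\in Z_2$. It follows that $E(z)$ is disjoint from $Y$.

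Now let $z\in Z_4$, and let $A(D)$ be the part it selects. Let $E(z)$ be the union of the cargos received by $D$. Since $z$ is not a carrier, $Q(z)$ meets $\Home(D)$, and so $B(z,1)$ meets $D$. As $z$ is wide, \ref{p3} gives $\omega(E(z))\ge\omega(Q(z))$. Any cargo that meets $Y$ is $\Cargo(z')$ for some carrier $z'\notin Z_2$, and the part containing it is selected by the end of Step~3. But $A(D)$ was still unselected at that time, so $E(z)$ is disjoint from $Y$.
\end{proof}

Distinct points of $Z_2\cup Z_4$ select distinct parts, so the sets $E(z)$ are pairwise disjoint. Therefore,
\[
\omega\Big(\bigcup_{z\in Z}Q(z)\Big)\le\omega(Y)+\sum_{z\in Z_2\cup Z_4}\omega(F(z))\le\omega(Y)+\sum_{z\in Z_2\cup Z_4}\omega(E(z))\le\omega(W).
\]
We have proved the following.

\begin{theorem}\label{thm:plan}
The non-empty parts of any shipping plan form a $\beta$-dominating partition.
\end{theorem}

\section{From Colored Spaces to Clusters}\label{sec:clusters}

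We now start to build a shipping plan, with the parameters of Section~\ref{sec:main}. In Phase~1 we compute the depots. In Phase~2 we compute the clusters and the shipments from the small depots.

\paragraph{Phase 1.}
We call \textsc{GreedyDepots}$(X,16,M,R)$, and obtain a set $S_1$ of sites and the \emph{large} depots. Let $U=\{z\in X: 6<d(z,S_1)\le16\}$. We call \textsc{GreedyDepots}$(U,6,2\tau,\delta)$, and obtain a set $S_2$ of sites and the \emph{small} depots. Let $S=S_1\cup S_2$.

A point $z\in X$ is \emph{near} if $d(z,S)\le6$. A point that is not near is \emph{intermediate} if it lies in $U$, and \emph{remote} otherwise. A remote point has $d(z,S_1)>16$. Observation~\ref{obs:depots} now yields the following.

\begin{observation}\label{obs:types}
Distinct sites of $S$ are more than $6$ apart, and all the depots, large and small, are pairwise disjoint. Every intermediate point is served by a small depot of each color. Every remote point is served by a large depot of each color.
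\end{observation}

\paragraph{Phase 2.}
Near points need not be served, so we must make sure that~\ref{p3} never applies to them. To this end we partition $S$ into \emph{bunches}. We apply Lemma~\ref{lem:sparse} to $S_2$ with $(\Delta,p,b)=(32,\beta,q)$. This is allowed, since $2pb\Delta=\delta$, and a set of diameter at most $\delta$ contains at most $2\tau\chi<q^\beta$ sites of $S_2$. Each site of $S_1$ within distance $16$ of $S_2$ then joins the class of a nearest site of $S_2$, and every other site of $S_1$ forms a class by itself. The resulting classes are the bunches. They have diameter at most $\delta+32$.

Every site lies within distance $16$ of $S_1$. So we can give each bunch an \emph{anchor}, which is a site of $S_1$ within distance $16$ of some member of the bunch. For each $x\in X$ with $d(x,S)\le17$, fix a nearest site $\nu(x)\in S$, and let $\alpha(x)$ be the anchor of the bunch of $\nu(x)$. Then
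\begin{equation}\label{eq:anchor}
d(x,\alpha(x))\le17+(\delta+32)+16\le2\delta-1 .
\end{equation}

Next we apply Lemma~\ref{lem:sparse} to $S_1$ with $(\Delta,p,b)=(16\delta,\tau,2)$. This is allowed, since $2pb\Delta=64\tau\delta\le R$, and a set of diameter at most $R$ contains at most $\chi M<2^\tau$ sites of $S_1$. The non-empty preimages under $\alpha$ of the resulting classes are the \emph{proper clusters}. Each point $x$ with $d(x,S)>17$ forms a further cluster by itself.

\begin{lemma}\label{lem:clusters}
(a) Every cluster has diameter at most $R$. (b) For each $s\in S$, the ball $B(s,3)$ lies in one proper cluster. (c) For each near point $z$, the ball $B(z,1)$ meets at most $\beta$ clusters. (d) Every ball of radius $6\delta+1$ meets at most $\tau$ proper clusters.
\end{lemma}
\begin{proof}
By~\eqref{eq:anchor}, a proper cluster has diameter at most $64\tau\delta+4\delta\le R$, which gives (a). Sites are more than $6$ apart, so $\nu(x)=s$ for all $x\in B(s,3)$, which gives (b). By~\eqref{eq:anchor} again, $\alpha$ maps a ball of radius $6\delta+1$ into a ball of radius $8\delta$. The latter meets at most $\tau$ classes of $S_1$, which gives (d).

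For (c), note that each $x\in B(z,1)$ has $d(x,S)\le7$. So $\nu(x)$ is defined and lies in $T=S\cap B(z,8)$, and it suffices to show that $T$ meets at most $\beta$ bunches. As $T$ has diameter at most $16$, it contains at most one site of $S_1$. If $|T|=1$, we are done. Otherwise, the site of $S_1$ in $T$, if there is one, has joined the class of a site of $S_2$ at distance at most $16$. Replacing it by that site, we get a subset of $S_2$ of diameter at most $32$ that meets the same bunches as $T$. By Lemma~\ref{lem:sparse}, there are at most $\beta$ of these.
\end{proof}

We now define the \emph{short shipments}. Let $G$ be a small depot of color $c$. At most $\tau$ proper clusters meet $B(h(G),6\delta+1)$, and they contain all $2\tau$ sites of $G$. In each cluster that meets $G$, we make a site of $G$ with the largest $w_c$ a guard. At least $\tau$ sites of $G$ remain. We use distinct ones among them as sources, to send one shipment of color $c$ to each proper cluster that meets $B(h(G),6\delta+1)$. The guard of a shipment is the guard that we chose for $G$ in the cluster of its source.

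\begin{lemma}\label{lem:short}
(a) Each item in the cargo of a short shipment is within distance $R$ of the recipient cluster. (b) If $z$ is intermediate, then every cluster that meets $B(z,1)$ receives, for every color $c$, a short shipment of color $c$ whose source $s$ satisfies $w_c(s)\ge w_c(z)$.
\end{lemma}
\begin{proof}
The distance in (a) is at most $(\delta+1)+(6\delta+1)\le R$. For (b), we have $d(z,S)\le16$, so every cluster that meets $B(z,1)$ is proper. Let $G$ be a small depot of color $c$ that serves $z$. Then $B(z,1)\subseteq B(h(G),6\delta+1)$. So the cluster receives a shipment with a source $s\in G$, and $w_c(s)\ge\lambda(G)\ge w_c(z)$.
\end{proof}

\section{From Clusters to a Shipping Plan}\label{sec:trade}

It remains to provide for the remote points. We have no bound on the number of clusters around a large depot, so we cannot ship to all of them. In Phase~1 we enable each large depot to send $\chi$ shipments. In Phase~2 we form the cells so that $\chi$ shipments per depot are enough.

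\paragraph{Phase 1.}
We consider the large depots $G$ in any order. If some cluster contains at least $\chi+1$ sites of $G$, we do nothing. Otherwise, $G$ \emph{claims} $\chi+1$ clusters that meet $G$ and are not yet claimed, and their union becomes a \emph{block}. At the end, every unclaimed cluster becomes a block by itself.

\begin{lemma}\label{lem:blocks}
The claims can always be made. Every block has diameter at most $4R$, and every large depot has $\chi+1$ sites in a common block.
\end{lemma}
\begin{proof}
A depot $G$ that has to make a claim meets at least $M/\chi=\chi(\chi+1)$ clusters. If a large depot $G'$ meets one of these clusters, then $d(h(G),h(G'))\le3R$. Heads of the same color are more than $6R$ apart, so there is at most one such $G'$ of each color, counting $G$ itself. Hence at most $(\chi-1)(\chi+1)$ of these clusters are already claimed, and at least $\chi+1$ are free. The new block lies in $B(h(G),2R)$ and contains at least $\chi+1$ sites of $G$.
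\end{proof}

\paragraph{Phase 2.}
Call a block $K$ \emph{needy} if some remote point is within distance $1$ of it. For a needy block $K$ and a color $c$, take such a remote point with the largest $w_c$, and let $G_c(K)$ be a large depot of color $c$ that serves it. Then
\begin{equation}\label{eq:needy}
d\big(K,h(G_c(K))\big)\le6R+1,\qquad \lambda(G_c(K))\ge w_c(z)\ \text{ for all remote $z$ with } d(z,K)\le1 .
\end{equation}
We call $G_1(K),\dots,G_\chi(K)$ the \emph{list} of $K$. Two large depots, not necessarily distinct, are \emph{neighbors} if they appear on a common list.

Algorithm~\ref{alg:trade} lets each large depot $G$ ask for the colors $1,\dots,\chi$ in turn. The counter $j(G)$ is the color that $G$ currently wants, and $G$ is \emph{active} as long as $j(G)\le\chi$. If $G$ finds a supplier for color $c$, it is recorded as $\pi(G,c)$.

\begin{algorithm}[ht]
\caption{\textsc{TradingCycles}}\label{alg:trade}
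\begin{algorithmic}[1]
\State $j(G)\gets1$ for every large depot $G$
\While{some large depot is active}
  \For{each active $G$}
    \State If $G$ has an active neighbor of color $j(G)$, let $G$ point to one of highest level
    \State Otherwise, let $G$ point to itself, and call it \emph{idle} for this round
  \EndFor
  \State Find a directed cycle of pointers \Comment{possibly a loop}
  \For{each $G$ on the cycle}
    \State Unless $G$ is idle, let $\pi(G,j(G))$ be the depot that $G$ points to
    \State $j(G)\gets j(G)+1$
  \EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

Every active depot points to an active depot, so a cycle always exists. Each depot lies on the chosen cycle in exactly $\chi$ rounds, and so there are at most $\chi|X|$ rounds. For a needy block $K$, let $\lead(K)$ be a depot on its list that becomes inactive first, with ties broken arbitrarily.

\begin{lemma}\label{lem:trade}
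(a) Each large depot equals $\pi(G,c)$ for at most $\chi$ pairs $(G,c)$. (b) For every needy block $K$ and every color $c$, the depot $\pi(\lead(K),c)$ is defined. It is a neighbor of $\lead(K)$, it has color $c$, and its level is at least $\lambda(G_c(K))$.
\end{lemma}
\begin{proof}
A depot is recorded as a supplier only in a round in which it lies on the cycle, and then only by its predecessor on the cycle. This proves (a). For (b), consider the round in which $\lead(K)$ lies on the cycle with counter $c$. By the choice of $\lead(K)$, the whole list of $K$ is active at the start of this round. In particular, $G_c(K)$ is an active neighbor of $\lead(K)$ of color $c$. So $\lead(K)$ is not idle, and it points to a neighbor of color $c$ whose level is at least that of $G_c(K)$.
\end{proof}

We can now define the cells. For a large depot $G$, let $D(G)$ be the union of the needy blocks $K$ with $\lead(K)=G$. The cells are the non-empty sets $D(G)$ and the blocks that are not needy. Each short shipment goes to the cell that contains its recipient cluster.

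In addition, each cell $D(G)$ receives, for every color $c$, a \emph{long shipment} of color $c$ from the depot $G'=\pi(G,c)$. To specify these, we fix for each large depot $G'$ a set of $\chi+1$ of its sites in a common block. One with the largest $w_c$, where $c$ is the color of $G'$, is the guard of all shipments from $G'$. By Lemma~\ref{lem:trade}(a), the other $\chi$ sites suffice to give these shipments distinct sources.

\begin{lemma}\label{lem:final}
(a) The cells and shipments form a shipping plan. (b) Each of its parts has diameter at most $35R$.
\end{lemma}
\begin{proof}
We first prove (a). Within a depot, the sources are distinct from each other and from the guards. The depots are disjoint, and sites are more than $6$ apart, so~\ref{p1} holds. The source and the guard of a shipment lie in a common block, and the guard was chosen to be at least as heavy. Cells are unions of blocks, and blocks are unions of clusters, so Lemma~\ref{lem:clusters}(b) gives~\ref{p2}.

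For~\ref{p3}, suppose that $B(z,1)$ meets more than $\beta$ cells, and let $D$ be one of them. By Lemma~\ref{lem:clusters}(c), $z$ is not near. If $z$ is intermediate, Lemma~\ref{lem:short}(b) provides the required shipments. If $z$ is remote, let $K\subseteq D$ be a block that meets $B(z,1)$. Then $K$ is needy, and $D=D(\lead(K))$. By Observation~\ref{obs:depots}, Lemma~\ref{lem:trade}(b) and~\eqref{eq:needy}, the source $s$ of the long shipment of color $c$ to $D$ satisfies
\[ w_c(s)\ge\lambda\big(\pi(\lead(K),c)\big)\ge\lambda(G_c(K))\ge w_c(z). \]

We turn to (b). A block that is not needy receives only short shipments, so its part has diameter at most $6R$ by Lemmas~\ref{lem:short}(a) and~\ref{lem:blocks}. Now consider a cell $D(G)$. By~\eqref{eq:needy} and Lemma~\ref{lem:blocks}, it lies in $B(h(G),10R+1)$, and so its short cargos lie within $11R+1$ of $h(G)$. The heads of two neighbors are at distance at most $2(6R+1)+4R=16R+2$. Hence the long cargos lie within $17R+3$ of $h(G)$. The part therefore has diameter at most $34R+6\le35R$.
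\end{proof}

The parameters $M$, $\tau$, $q$ and $\beta$ are polynomially bounded in $\chi$, so each step above takes polynomial time. We summarize the last two sections as follows.

\begin{theorem}\label{thm:construct}
Every colored space has a shipping plan whose parts have diameter at most $35R$. It can be computed deterministically in time polynomial in the input size and $\chi$.
\end{theorem}

\begin{remark}
The algorithm looks at the weights only to sort the balls by $w_c$, separately for each color $c$. So the same partition works for all weights that induce the same $\chi$ orders.
\end{remark}

\section{A Lower Bound, and Tight Bounds in Doubling Metrics}\label{sec:lower}

We use Lebesgue's covering theorem (see~\cite[Chapter~IV]{HW}): if finitely many closed sets cover a $\beta$-dimensional cube, and none of them meets two opposite facets, then some point lies in at least $\beta+1$ of them.

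Let $N=\lfloor\chi^{1/\beta}\rfloor$. We assume that $N\ge2$, as otherwise there is nothing to prove. Consider
\[ X=\{2,4,\dots,2N\}^\beta\ \cup\ \{3,5,\dots,2N-1\}^\beta \]
with the $\ell_\infty$ metric and $r=1$. Each of the $N^\beta\le\chi$ even points holds one item of unit weight, and all these items have different colors. Take any $\beta$-dominating partition. When $Z=\{z\}$, no item of $Q(z)$ can be replaced by another item, so $Q(z)$ meets at most $\beta$ parts.

For a part $A$, let $\widehat A$ be the set of points of the cube $[2,2N]^\beta$ within distance $1$ of an item of $A$. These closed sets cover the cube. Suppose that a point $y$ lies in $\beta+1$ of them. Then $\beta+1$ items from different parts are within distance $1$ of $y$. In each coordinate, these items take either one value or two consecutive even values. So they all lie in $Q(z)$ for some odd point $z\in X$, which is impossible. By Lebesgue's theorem, some $\widehat A$ meets two opposite facets. Then $A$ has an item on each of these facets, and its diameter is at least $2N-2$.

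\begin{theorem}\label{thm:lower}
For all $\chi$ and $\beta$, there is a colored space in $(\mathbb R^\beta,\ell_\infty)$ with $\chi$ colors and unit weights that has no $\beta$-dominating partition with dilation less than $2(\lfloor\chi^{1/\beta}\rfloor-1)$.
\end{theorem}

\begin{remark}
The proof uses only single balls, and does not need the selected parts to meet $Q(z)$. Hence any rule that moves each item to some point, so that every ball is outweighed by at most $\beta$ points, must move some item a distance of at least $(\lfloor\chi^{1/\beta}\rfloor-1)\,r$.
\end{remark}

\paragraph{Doubling Metrics.}
Now suppose that every ball of $X$ can be covered by $2^\eta$ balls of half its radius, where $\eta$ is an integer. In this case we can do without the large depots. We set $\tau=4^\eta$, define $q$ and $\delta$ by~\eqref{eq:par}, and repeat Section~\ref{sec:clusters} with the following changes.

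We take $S_1=\emptyset$ and $U=X$, so that every point is near or intermediate. The anchor of a bunch is any one of its members, and we set $\alpha(x)=x$ when $d(x,S)>17$. Inequality~\eqref{eq:anchor} still holds. In place of the classes of $S_1$, we use the Voronoi regions of a maximal subset of $X$ with pairwise distances greater than $\Delta=16\delta$. These regions have diameter at most $2\Delta$. If a set has diameter at most $\Delta$, then the centers of the regions it meets lie in a ball of radius $2\Delta$. That ball is covered by $\tau$ balls of radius $\Delta/2$, each containing at most one center. So the set meets at most $\tau$ regions.

The clusters are the non-empty preimages of the regions under $\alpha$, and we regard all of them as proper. They have diameter at most $36\delta$. Lemma~\ref{lem:clusters}(b)--(d) and Lemma~\ref{lem:short}(b) hold as before. Since no point is remote, the proof of Lemma~\ref{lem:final}(a) shows that the clusters and the short shipments already form a shipping plan. Its parts have diameter at most $36\delta+2(7\delta+2)\le51\delta$. By Theorem~\ref{thm:plan}, we obtain the following.

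\begin{theorem}\label{thm:doubling}
In a metric of doubling dimension at most $\eta$, a $\beta$-dominating partition with dilation $O\big(\beta\,(4^\eta\chi)^{1/\beta}\big)$ exists. For fixed $\eta$ and $\beta$, the dilation is $O(\chi^{1/\beta})$, and the partition can be computed in polynomial time.
\end{theorem}

The spaces in Theorem~\ref{thm:lower} have doubling dimension $O(\beta)$, so this dependence on $\chi$ is optimal.

\section{Self-Coverage in Colorful $t$-\nukc with Many Colors}\label{sec:self}

Finally, we return to the setting of~\cite{IV}. An instance $\I$ of Colorful $t$-\nukc has weight functions $\omega_1,\dots,\omega_\chi$ on $X$, requirements $m_1,\dots,m_\chi$, radii $r_1\ge\dots\ge r_t$, and budgets $k_1,\dots,k_t$. It is feasible if at most $k_i$ balls of radius $r_i$, for $1\le i\le t$, can together cover weight at least $m_c$ in every color $c$. Suppose that $r_t>0$.

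For each $x\in X$ and each color $c$, we create an item of color $c$ and weight $\omega_c(x)$ at $x$. We apply Theorem~\ref{thm:main} with $r=r_t$, and let $L$ be the dilation. For each part $A$, we pick the location $x_A$ of one of its items and move all the weight of $A$ there. The instance $\I'$ has these new weights and the old requirements. It allows $k_i$ balls of radius $r_i+(L+1)r_t$ for each $i<t$, and $\beta k_t$ balls of radius $0$.

\begin{theorem}\label{thm:self}
The instance $\I'$ is computed in polynomial time, with $L=O(\chi^{1/\beta}\log^2\chi)$, and has the following properties. (a) If $\I$ has a feasible solution, then $\I'$ has one with the same centers for the first $t-1$ radii. (b) Any set of balls that meets the requirements in $\I'$ also meets them in $\I$, once each radius is increased by $Lr_t$.
\end{theorem}
\begin{proof}
Part (b) holds because no weight moves farther than $Lr_t$. For (a), fix a feasible solution to $\I$. Let $Z'$ be the set of centers of its balls of type $t$, and let $Z''$ be the set of all points covered by its other balls. Apply Definition~\ref{def:dom} to $Z=Z'\cup Z''$. The set $\bigcup_{z\in Z}Q(z)$ contains every item covered by the solution, so the selected parts meet all the requirements. If a part $A$ is selected by some $z\in Z''$, then $d(z,x_A)\le(L+1)r_t$, and $x_A$ is covered by one of the enlarged balls of the first $t-1$ types. At most $\beta k_t$ parts are selected by $Z'$, and for each of them we place a ball of radius $0$ at $x_A$.
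\end{proof}

For $t=\beta=1$, this is a polynomial-time reduction from Colorful $k$-center, with any number of colors, to the problem of choosing at most $k$ vectors from a list so that their sum dominates a given target. It loses a factor of $O(\chi\log^2\chi)$ in the radius.

\appendix

\section{From Bounded Volume to Sparse Partitions}\label{sec:sparse}

Papasoglu~\cite{Pap} bounds the asymptotic dimension of graphs of polynomial growth by repeatedly passing to a minimal separating set. We follow his argument. It needs only local minimality, which is what makes it run in polynomial time.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
By the \emph{components} of a set of points, we mean those of the graph that joins two of its points when their distance is at most $\Delta$. We construct sets $S=V_0\supseteq V_1\supseteq\dots\supseteq V_p$ such that every component of $V_i\setminus V_{i+1}$ has diameter at most $2pb\Delta$, and
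\begin{equation}\label{eq:vol}
\big|V_i\cap B(v,(p-i)b\Delta)\big|<b^{p-i}\qquad\text{for all }v\in S .
\end{equation}
For $i=0$, inequality~\eqref{eq:vol} follows from the hypothesis. For $i=p$, it says that $V_p=\emptyset$. The classes are the components of the $p$ sets $V_i\setminus V_{i+1}$. A set of diameter at most $\Delta$ meets at most one component for each $i$, as required.

Suppose that $V_i$ has been constructed, where $i<p$. For $v\in S$ and an integer $0\le j<pb$, let
\[ O(v,j)=\{x\in V_i: j\Delta<d(v,x)\le(j+1)\Delta\}. \]
We start with $Y=V_i$. As long as some $v$ and $j$ satisfy $|Y\cap B(v,j\Delta)|>|O(v,j)|$, we replace $Y$ by
\[ Y'=\big(Y\setminus B(v,j\Delta)\big)\cup O(v,j). \]
Each replacement decreases $|Y|$, so there are at most $|S|$ of them. Let $V_{i+1}$ be the final set $Y$.

Throughout this process, the components of $V_i\setminus Y$ have diameter at most $2pb\Delta$. Indeed, $V_i\setminus Y'$ avoids $O(v,j)$. So each of its components either lies inside $B(v,j\Delta)$, or lies outside $B(v,(j+1)\Delta)$ and is contained in a component of $V_i\setminus Y$.

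To verify~\eqref{eq:vol} for $i+1$, fix $v\in S$ and let $j_0=(p-i-1)b$. The $b$ sets $O(v,j)$ with $j_0\le j<j_0+b$ are disjoint subsets of $V_i\cap B(v,(p-i)b\Delta)$. So one of them has fewer than $b^{p-i-1}$ points. Since no replacement is possible for this $j$,
\[ |V_{i+1}\cap B(v,j_0\Delta)|\le|V_{i+1}\cap B(v,j\Delta)|\le|O(v,j)|<b^{p-i-1}. \qedhere \]
\end{proof}

\end{document}
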